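\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Local convergence of the inexact Newton-like conditional gradient method with truncated inner iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local convergence theorem of Gon\c calves and Oliveira for the inexact Newton-like conditional gradient method requires every inner loop to pass an accuracy test. At distance $t$ from the solution, this can take a multiple of $t^{-2}$ linear minimizations. We extend the theorem, under the same majorant condition, to inner loops that are cut off before the test is met. First, the errors still decrease monotonically to zero on the same ball if each truncated loop performs an explicit number of steps, whose order we show to be optimal. For Newton steps under a Lipschitz or a Smale condition, this number stays bounded along the run. Second, on a smaller ball, one inner step per iteration suffices, provided the error of the Newton-like step is below a threshold determined by the face of the feasible set that contains the solution. Quadratic errors are admissible on every compact convex set, and no larger order of error is. Small constant relative errors are admissible on every polytope.
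\end{abstract}

\noindent{\bf Keywords:} constrained nonlinear systems; inexact Newton-like method; conditional gradient method; truncated inner iterations; local convergence.

\section{Introduction}

We study the problem
\begin{equation}\label{eq:p}
F(x)=0,\quad x\in C,
\end{equation}
in which $F$ is a continuously differentiable map from an open set $\Omega\subset\R^n$ into $\R^n$, and $C\subset\Omega$ is a compact convex set accessed through a linear optimization (LO) oracle.

For this problem, Gon\c calves and Melo \cite{GM} followed each Newton step by an approximate projection onto $C$, computed by the conditional gradient (CondG) method of Frank and Wolfe \cite{FW}. Gon\c calves and Oliveira \cite{GO} allowed approximate Jacobians and residuals in the linear systems, as in \cite{Morini,FG}. They proved local convergence of the resulting INL-CondG method under a majorant condition. The approach has since been globalized \cite{GO2} and carried over to nonsmooth equations \cite{OF}, Levenberg--Marquardt steps \cite{GGO} and generalized equations \cite{ACSS,SFS}. Related second-order methods for convex minimization appear in \cite{LCT,TT}.

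All these analyses assume that each inner problem is solved to a prescribed accuracy. In the INL-CondG method, the cost of doing so can grow like $\|x_k-x_*\|^{-2}$ as the iterates approach the solution $x_*$, even on a triangle (Subsection~\ref{sub:zigzag}). Implementations therefore impose a cap, for instance $300$ inner steps in \cite{GM,GO,GO2} and $1000$ in \cite{TT}. The convergence theorems say nothing about an iteration that reaches the cap. In fact, we show that the theorem of \cite{GO} is false for every fixed cap unless a hypothesis is added.

The purpose of this paper is to find the right hypotheses. Theorem~\ref{th:main} contains \cite[Theorem~1]{GO} as the case without a cap. It shows that the accuracy test can be replaced, at any iteration and on the same ball, by a number of steps of order $\Lambda_k^2\log(1+\Lambda_k)$. Here $\Lambda_k$ compares the error bound of the Newton-like point with $\|x_k-x_*\|^2$. It stays bounded for Newton's method with a Lipschitz derivative, so a constant cap is enough in that case. Theorem~\ref{th:one} removes every requirement on the length of the inner loops, on a ball that depends on $C$. Examples show that both hypotheses have the correct order, including the logarithm.

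Methods with one LO call per iteration are also known for monotone variational inequalities. Hough \cite{Hough} proved their convergence, and Harks \cite{Harks} obtained rates on polytopes. Those results concern a fixed monotone operator and prescribed vanishing stepsizes. The INL-CondG method uses line searches, and its directions need not come from any fixed operator. One could instead regard the error of the Newton-like point as a gradient error, in the spirit of \cite{FGr}, and bound its effect step by step. For Newton's method this requires the product of the Lipschitz constant and the diameter of $C$ to be small, however close the starting point is. We need no such restriction.

Subsection~\ref{sub:not} fixes the notation. Section~\ref{sec:method} states the truncated method, the two theorems and their specializations. The theorems are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}, and Section~\ref{sec:ex} contains the examples. A few remarks close the paper.

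\subsection{Notation and standing assumptions}\label{sub:not}

Throughout, $x_*\in C$ is a zero of $F$ at which the Jacobian $F'(x_*)$ is invertible, and $D>0$ is the diameter of $C$. We use the Euclidean norm and the induced operator norm. Open balls are written $B(x,t)$, the relative interior of $C$ is $\ri C$, and $\cond(T):=\|T\|\|T^{-1}\|$. For $y\in\R^n$ and $z\in C$, the \emph{gap} is
\[
g(y,z):=\max_{u\in C}\ip{y-z}{u-z}.
\]

Let $\Phi$ be the smallest face of $C$ containing $x_*$, and let $V$ be the linear span of $\Phi-x_*$. We denote by $Q$ the orthogonal projector onto $V$, and put $Q^\perp:=I-Q$. Since $x_*\in\ri\Phi$, we can fix $\beta\in(0,D]$ such that $x_*+v\in\Phi$ for all $v\in V$ with $\|v\|\le\beta$. Let $d(u)$ be the distance from $u$ to $\Phi$, and define, for $t>0$,
\begin{equation}\label{eq:phi}
\varphi(t):=t+\inf\bigl\{a+t\|\ell\|:\ a\ge0,\ \ell\in\R^n,\ \ d(u)\le a+\ip{\ell}{u-x_*}\ \text{ for all }u\in C\bigr\}.
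\end{equation}
Proposition~\ref{pr:phi} shows that $\varphi(t)\to0$ as $t\downarrow0$ for every $C$. It also gives $\varphi(t)=O(t)$ for polytopes, and $\varphi(t)=O(\sqrt t)$ for Euclidean balls and for the spectrahedron $\{X\succeq0:\tr X=1\}$ with the Frobenius norm.

\section{The truncated method and its local convergence analysis}\label{sec:method}

The method below differs from that of \cite{GO} only by the cap $m_k$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Truncated INL-CondG method}
\begin{description}
\item[Step 0.] Choose $x_0\in C$ and tolerances $\theta_k\ge0$, and put $k=0$.
\item[Step 1.] Stop if $F(x_k)=0$. Otherwise, select an invertible matrix $M_k$ and find $s_k,r_k,y_k$ with
\[
M_ks_k=-F(x_k)+r_k,\qquad y_k=x_k+s_k.
\]
\item[Step 2.] Select a cap $m_k\in\{1,2,\ldots,\infty\}$ and put $x_{k+1}=\mathrm{CondG}(y_k,x_k,\theta_k\|s_k\|^2,m_k)$.
\item[Step 3.] Increase $k$ by one and return to Step 1.
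\end{description}
\end{minipage}}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Procedure} $\mathrm{CondG}(y,x,\varepsilon,m)$
\begin{description}
\item[P0.] Put $z_0=x$ and $j=0$.
\item[P1.] If $j=m$, return $z_j$. Otherwise, call the LO oracle to find $u_j\in C$ attaining $g_j:=g(y,z_j)$.
\item[P2.] If $g_j\le\varepsilon$, return $z_j$. Otherwise, perform the \emph{step}
\[
\alpha_j=\min\bigl\{1,\ g_j/\|u_j-z_j\|^2\bigr\},\qquad z_{j+1}=z_j+\alpha_j(u_j-z_j).
\]
\item[P3.] Increase $j$ by one and go back to P1.
\end{description}
\end{minipage}}

\medskip
\noindent{\bf Remarks.} 1) Iteration $k$ is called \emph{complete} if the procedure returns in P2, and \emph{truncated} if it returns in P1. In both cases it makes at most $m_k$ LO calls. 2) If $\varepsilon>0$, the procedure terminates by Lemma~\ref{le:step}(a). If $\varepsilon=0$ and $m=\infty$, termination has to be assumed, as it implicitly is in \cite{GO}. 3) We consider runs that do not stop in Step~1, so that
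\[
t_k:=\|x_k-x_*\|>0\quad\text{for all }k.
\]

\begin{theorem}\label{th:main}
Let $R>0$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$. Let $f:[0,R)\to\R$ be continuously differentiable, with $f(0)=0$, $f'(0)=-1$ and $f'$ strictly increasing, and suppose that
\begin{equation}\label{eq:maj}
\bigl\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\bigr\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
whenever $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$. Let $0\le\vartheta<1$, $0\le\omega_2<\omega_1$ and $\lambda\ge0$ satisfy $\omega_1[(1+\vartheta)\lambda+\vartheta]+\omega_2<1$. For $0<t<\nu:=\sup\{t\in[0,R):f'(t)<0\}$, put
\[
\xi(t):=\frac{f(t)}{tf'(t)}-1,\qquad
\Gamma(t,\mu):=\omega_1(1+\vartheta)(1+\mu)\xi(t)+\omega_1[(1+\vartheta)\mu+\vartheta]+\omega_2,
\]
and let
\[
\rho:=\sup\{\delta\in(0,\nu):\Gamma(t,\lambda)<1\text{ for all }t\in(0,\delta)\},\qquad\sigma:=\min\{\kappa,\rho\}.
\]
Consider a run of the truncated INL-CondG method with $t_0<\sigma$ and $\{\theta_k\}\subset[0,\lambda^2]$. Assume that, for some invertible matrices $P_k$ and forcing terms $\eta_k\ge0$,
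\begin{gather}
\|M_k^{-1}F'(x_k)\|\le\omega_1,\qquad\|M_k^{-1}F'(x_k)-I\|\le\omega_2,\label{eq:M}\\
\|P_kr_k\|\le\eta_k\|P_kF(x_k)\|,\qquad\eta_k\cond(P_kF'(x_k))\le\vartheta.\label{eq:r}
\end{gather}
When $t_k<\sigma$, define
\[
\delta_k:=\|M_k^{-1}F'(x_k)-I\|+\omega_1\eta_k\cond(P_kF'(x_k)),\qquad q_k:=\omega_1(1+\vartheta)\xi(t_k)+\delta_k .
\]
Finally, assume that every truncated iteration with $t_k\le t_0$ satisfies
\begin{equation}\label{eq:budget}
m_k\ge\mathcal M(\Lambda_k),\qquad\text{where}\quad\mathcal M(\Lambda):=24\Lambda^2\log_2(1+8\Lambda),\quad\Lambda_k:=\frac{8Dq_k}{(1-q_k)^2\,t_k}.
\end{equation}
Then $\bar q:=\sup_{0<t\le t_0}\Gamma(t,\lambda)<1$, the iterates remain in $B(x_*,\sigma)\cap C$, and $\{t_k\}$ decreases strictly to zero, with
\begin{equation}\label{eq:rate}
\frac1{t_{k+1}^2}\ge\frac1{t_k^2}+\frac{(1-\bar q)^4}{256}\min\Bigl\{\frac{m_k}{D^2},\frac1{t_k^2}\Bigr\},\qquad k\ge0.
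\end{equation}
Moreover, every complete iteration satisfies
\begin{equation}\label{eq:complete}
t_{k+1}\le\Gamma\bigl(t_k,\sqrt{\theta_k}\bigr)\,t_k,
\end{equation}
and, if $x_*\in\ri C$, it also satisfies
\begin{equation}\label{eq:interior}
t_{k+1}\le q_kt_k+4\theta_kt_k^2/\beta.
\end{equation}
\end{theorem}

\begin{remark}
If $m_k\equiv\infty$, condition \eqref{eq:budget} is void and we recover \cite[Theorem~1]{GO}. Indeed, since $\xi(t)\to0$ as $t\downarrow0$, inequality \eqref{eq:complete} gives
\[
\limsup_{k\to\infty}\frac{t_{k+1}}{t_k}\le\omega_1\bigl[(1+\vartheta)\tilde\theta^{1/2}+\vartheta\bigr]+\omega_2,\qquad\tilde\theta:=\limsup_{k\to\infty}\theta_k.
\]
Hypothesis {\bf h3} of \cite{GO} says that $\xi(t)/t^p$ is increasing, and the estimate obtained there under {\bf h3} follows by inserting $\xi(t_k)\le\xi(t_0)(t_k/t_0)^p$ into \eqref{eq:complete}. The replacement of $2\theta_k$ by $\theta_k$ is a minor by-product. When $x_*\in\ri C$, inequality \eqref{eq:interior} removes $\tilde\theta$ from the rate altogether.
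\end{remark}

\begin{remark}
For a constant cap $m\le D^2/t_0^2$, inequality \eqref{eq:rate} yields
\[
t_k\le\frac{16D}{(1-\bar q)^2\sqrt{mk}}.
\]
The rate is sublinear, but its order cannot be improved (Subsection~\ref{sub:zigzag}).
\end{remark}

The second theorem allows arbitrary caps, including $m_k\equiv1$.

\begin{theorem}\label{th:one}
Keep the assumptions of Theorem~\ref{th:main}, except \eqref{eq:budget}. Let $\sigma_0\in(0,\sigma]$, and suppose that
\begin{equation}\label{eq:small}
q_k\,\varphi(t_k)\le2^{-18}\,\frac\beta D\,t_k\qquad\text{whenever }t_k<\sigma_0.
\end{equation}
If $t_0<\sigma_0/2$, then, for any caps $m_k\ge1$, the sequence $\{x_k\}$ converges to $x_*$ and
\begin{equation}\label{eq:rate2}
t_k\le\min\Bigl\{2t_0,\ \frac{300D}{\sqrt{k+1}}\Bigr\},\qquad k\ge0.
\end{equation}
If $x_*\in\ri C$, then also $t_k\le4t_0\,2^{-k\beta^2/(128D^2)}$ for all $k\ge0$.
\end{theorem}

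We now give three applications. In each of them, the parameters, the tolerances, $M_k$ and $r_k$ are as in Theorem~\ref{th:main}, and \eqref{eq:budget} is not assumed. The first allows any majorant function and errors $\delta_k$ that do not vanish. It covers box constraints.

\begin{corollary}\label{co:poly}
Suppose that $C$ is a polytope or that $x_*\in\ri C$. There is $\delta_*>0$, depending only on $C$ and $x_*$, with the following property. If \eqref{eq:maj} holds and $\omega_1\vartheta+\omega_2<\delta_*$, then \eqref{eq:rate2} holds for all caps $m_k\ge1$ and all $x_0\in C$ close enough to $x_*$.
\end{corollary}
\begin{proof}
By Proposition~\ref{pr:phi}(b), $\varphi(t)\le Lt$ for some $L$. Take $\delta_*=2^{-18}\beta/(DL)$. We have $q_k\le\Gamma(t_k,0)$, and $\Gamma(t,0)\to\omega_1\vartheta+\omega_2$ as $t\downarrow0$. Hence \eqref{eq:small} holds for some $\sigma_0>0$ that does not depend on the run.
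\end{proof}

\begin{corollary}\label{co:holder}
Let $R=\infty$, $K>0$ and $0<p\le1$. Assume that
\[
\bigl\|F'(x_*)^{-1}[F'(x)-F'(x_*+\tau(x-x_*))]\bigr\|\le K(1-\tau^p)\|x-x_*\|^p,\qquad\tau\in[0,1],\ x\in B(x_*,\kappa),
\]
and let $\sigma$ and $\bar q$ correspond to $f(t)=Kt^{p+1}/(p+1)-t$. Assume also that $\delta_k\le bt_k^p$ whenever $t_k<\sigma$, for a fixed $b\ge0$, and put
\[
H(t):=\frac{\omega_1(1+\vartheta)pK}{(p+1)(1-Kt^p)}+b.
\]
\begin{itemize}
\item[a)] The conclusions of Theorem~\ref{th:main} hold whenever $t_0<\sigma$ and
\[
m_k\ge\mathcal M\bigl(8DH(t_0)(1-\bar q)^{-2}\,t_k^{p-1}\bigr),\qquad k\ge0.
\]
For $p=1$, this bound does not depend on $k$.
\item[b)] Let $p=1$ and let $C$ be arbitrary, or let $p>1/2$ and let $C$ be a Euclidean ball or the spectrahedron. Then \eqref{eq:rate2} holds for all caps $m_k\ge1$ and all $x_0\in C$ close enough to $x_*$.
\end{itemize}
\end{corollary}
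\begin{proof}
The function $f$ satisfies \eqref{eq:maj}, and $\xi(t)=pKt^p/[(p+1)(1-Kt^p)]$. Hence $q_k\le H(t_k)t_k^p$, and $H$ is increasing. Since also $q_k\le\bar q$ when $t_k\le t_0$, the bound in (a) implies \eqref{eq:budget}. In the cases listed in (b), Proposition~\ref{pr:phi} gives $H(t)t^{p-1}\varphi(t)\to0$ as $t\downarrow0$, so \eqref{eq:small} holds for some $\sigma_0>0$.
\end{proof}

\noindent{\bf Remarks.} 1) Consider exact Newton steps, so that $\omega_1=1$ and $\omega_2=\vartheta=b=0$, and take $p=1$ and $\lambda=0$. Then $\rho$ is the classical Newton radius $2/(3K)$. By (a), every feasible starting point with $t_0<\min\{\kappa,2/(3K)\}$ admits a constant cap. By (b), the cap can be $1$ near $x_*$. 2) If $F'$ is Lipschitz continuous, the requirement $\delta_k=O(t_k)$ is met near $x_*$ by finite-difference Jacobians with increments $O(\|F(x_k)\|)$, combined with $\eta_k\cond(P_kF'(x_k))=O(\|F(x_k)\|)$.

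\begin{corollary}\label{co:smale}
Let $F$ be analytic, with
\[
0<\gamma:=\sup_{j>1}\bigl\|F'(x_*)^{-1}F^{(j)}(x_*)/j!\bigr\|^{1/(j-1)}<\infty.
\]
Let $\sigma$ and $\bar q$ correspond to $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t$. If $\delta_k\le bt_k$ whenever $t_k<\sigma$, then statements (a) and (b) of Corollary~\ref{co:holder} hold with $p=1$ and
\[
H(t):=\frac{\omega_1(1+\vartheta)\gamma}{2(1-\gamma t)^2-1}+b.
\]
\end{corollary}
\begin{proof}
It is shown in \cite{FG} that this $f$ satisfies \eqref{eq:maj}; see also the proof of \cite[Theorem~8]{GM}. Here $\xi(t)=\gamma t/[2(1-\gamma t)^2-1]$, so $q_k\le H(t_k)t_k$, and the previous proof applies.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

We first estimate the Newton-like point, then a single CondG step, and then a whole truncated loop. The assumptions of Theorem~\ref{th:main} are in force, but \eqref{eq:budget} is used only at the end of the section.

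Since $f$ is strictly convex and $f(0)=0$, we have $f(t)<tf'(t)<0$ on $(0,\nu)$. Thus $\xi$ is positive and continuous there, and $f'(0)=-1$ gives $\xi(t)\to0$ as $t\downarrow0$. Consequently, $\Gamma(\cdot,\lambda)$ extends continuously to $t=0$ with a value less than $1$. This shows that $\sigma>0$ and $\bar q<1$. Note also that $q_k\le\Gamma(t_k,0)<1$ when $t_k<\sigma$.

The first lemma follows the argument of \cite{FG,GO}.

\begin{lemma}\label{le:newton}
If $t_k<\sigma$, then $\|y_k-x_*\|\le q_kt_k$, and \eqref{eq:complete} holds if iteration $k$ is complete. Moreover, iteration $k$ performs at least one step.
\end{lemma}
\begin{proof}
Write $t=t_k$, $e=x_k-x_*$ and $J=F'(x_k)$. By \eqref{eq:maj} with $\tau=0$, we have $\|F'(x_*)^{-1}J-I\|\le f'(t)+1<1$. So $J$ is invertible and $\|J^{-1}F'(x_*)\|\le1/|f'(t)|$. From
\[
Je-F(x_k)=\int_0^1[J-F'(x_*+\tau e)]e\,d\tau
\]
and \eqref{eq:maj} we obtain $\|F'(x_*)^{-1}(Je-F(x_k))\|\le tf'(t)-f(t)$. Hence $v:=J^{-1}F(x_k)$ satisfies $\|e-v\|\le\xi(t)t$ and $\|v\|\le(1+\xi(t))t$. By \eqref{eq:r}, $\|J^{-1}r_k\|\le\eta_k\cond(P_kJ)\|v\|$. With $T=M_k^{-1}J$, we have
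\[
s_k=-T(v-J^{-1}r_k),\qquad y_k-x_*=(I-T)e+T(e-v)+TJ^{-1}r_k.
\]
Therefore \eqref{eq:M} gives $\|y_k-x_*\|\le q_kt$ and $\|s_k\|\le\omega_1(1+\vartheta)(1+\xi(t))t$.

If the iteration is complete, then
\[
t_{k+1}(t_{k+1}-q_kt)\le\ip{y_k-x_{k+1}}{x_*-x_{k+1}}\le\theta_k\|s_k\|^2.
\]
It follows that $t_{k+1}\le q_kt+\sqrt{\theta_k}\|s_k\|\le\Gamma(t,\sqrt{\theta_k})t<t$, and in particular $x_{k+1}\ne x_k$. A truncated iteration performs $m_k\ge1$ steps.
\end{proof}

We shall repeatedly use the identity
\begin{equation}\label{eq:id}
\|z'-x_*\|^2-\|z-x_*\|^2=2\ip{y-x_*}{z'-z}-\bigl(\|y-z\|^2-\|y-z'\|^2\bigr).
\end{equation}
In addition, testing the gap at the points $x_*+v$, with $v\in V$ and $\|v\|\le\beta$, gives
\begin{equation}\label{eq:gap}
g(y,z)\ge\beta\|Q(y-z)\|+\|z-x_*\|\bigl(\|z-x_*\|-\|y-x_*\|\bigr),\qquad z\in C.
\end{equation}

\begin{lemma}\label{le:step}
Let $\|y-x_*\|\le W$, $z\in C$ and $g:=g(y,z)>0$. Let $z^+=z+\Delta$, with $\Delta=\alpha(u-z)$, be the result of a step as in P2, and put $E:=\|y-z\|^2-\|y-z^+\|^2$. Then:
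\begin{itemize}
\item[a)] $\alpha\ge\min\{1,g/D^2\}$ and $E\ge\alpha g\ge\|\Delta\|^2$;
\item[b)] if $g\ge4WD$ or $\|\Delta\|\ge4W$, then $\|z^+-x_*\|^2\le\|z-x_*\|^2-E/2$.
\end{itemize}
\end{lemma}
\begin{proof}
The definition of $\alpha$ gives its lower bound and $\|\Delta\|^2\le\alpha g$. Since $E=2\alpha g-\|\Delta\|^2$, part (a) follows. If $g\ge4WD$, then $2W\|\Delta\|\le2W\alpha D\le\alpha g/2$. If $\|\Delta\|\ge4W$, then $2W\|\Delta\|\le\|\Delta\|^2/2$. In both cases $2W\|\Delta\|\le E/2$, and \eqref{eq:id} proves (b).
\end{proof}

A step not covered by Lemma~\ref{le:step}(b) may increase the distance to $x_*$. The next lemma bounds the total increase independently of the number of steps. Its comparison of a displacement with a nearly minimal gap resembles an argument of Jones \cite{Jones} for projection pursuit.

\begin{lemma}\label{le:loop}
Let $\|y-x_*\|\le W$ and $0<\varepsilon\le D^2$. Let $z_0,\ldots,z_m$ be consecutive points of the CondG procedure, with $g_j\ge\varepsilon$ for all $j<m$. Then
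\[
\|z_m-x_*\|^2\le\|z_0-x_*\|^2+6W^2\log_2\Bigl(1+\frac{8WD}\varepsilon\Bigr)-\frac{m\varepsilon^2}{2D^2}.
\]
\end{lemma}
\begin{proof}
Write $E(a,b):=\|y-z_a\|^2-\|y-z_b\|^2$. Consider first indices $a<b$ such that $g_j\ge g_a/2$ for $a\le j<b$. Since
\[
z_{j+1}-z_a=(1-\alpha_j)(z_j-z_a)+\alpha_j(u_j-z_a),
\]
we can write $z_b-z_a=\sum_{j=a}^{b-1}c_j(u_j-z_a)$ with $0\le c_j\le\alpha_j$. The definition of $g_a$ and Lemma~\ref{le:step}(a) give
\[
\ip{y-z_a}{z_b-z_a}\le g_a\sum_{j=a}^{b-1}\alpha_j\le2\sum_{j=a}^{b-1}\alpha_jg_j\le2E(a,b).
\]
Hence $\|z_b-z_a\|^2=2\ip{y-z_a}{z_b-z_a}-E(a,b)\le3E(a,b)$. By \eqref{eq:id},
\begin{equation}\label{eq:block}
\|z_b-x_*\|^2-\|z_a-x_*\|^2\le2W\sqrt{3E(a,b)}-E(a,b)\le6W^2-\tfrac12E(a,b).
\end{equation}

We now split $\{0,\ldots,m-1\}$ into blocks. Let $a_1$ be the first index with $g_{a_1}<4WD$, and let $a_{i+1}$ be the first index after $a_i$ with $g_{a_{i+1}}<g_{a_i}/2$. Suppose that this defines $L\ge0$ indices, and put $a_{L+1}:=m$. If $L\ge1$, then $\varepsilon\le g_{a_L}<2^{1-L}\cdot4WD$. So in all cases $L\le\log_2(1+8WD/\varepsilon)$.

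Lemma~\ref{le:step}(b) applies to every step with $j<a_1$, and \eqref{eq:block} applies to every pair $(a_i,a_{i+1})$. Summing these inequalities, we find
\[
\|z_m-x_*\|^2-\|z_0-x_*\|^2\le6W^2L-\tfrac12E(0,m).
\]
Finally, Lemma~\ref{le:step}(a) gives $E(0,m)\ge m\varepsilon^2/D^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Suppose that $t_k\le t_0$, so that $q_k\le\bar q$. We prove \eqref{eq:rate} for this $k$.

If $t_{k+1}\le(1+\bar q)t_k/2$, then $t_{k+1}^{-2}\ge t_k^{-2}+(1-\bar q)t_k^{-2}$, and \eqref{eq:rate} holds. By Lemma~\ref{le:newton}, this covers every complete iteration.

Otherwise the iteration is truncated. Write $y=y_k$, $m=m_k$ and $W=q_kt_k$, so that $t_{k+1}-W>(1-q_k)t_k/2$. Let $\hat y$ be the projection of $y$ onto $C$. Then $\|\hat y-x_*\|\le\|y-x_*\|\le W$. Since $\|y-z_j\|$ decreases with $j$, for every $j<m$ we have
\begin{align*}
2g_j\ge2\ip{y-z_j}{\hat y-z_j}&\ge\|y-z_j\|^2-\|y-\hat y\|^2\\
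&\ge\|y-z_m\|^2-\|y-\hat y\|^2\ge\|z_m-\hat y\|^2\ge(t_{k+1}-W)^2.
\end{align*}
Thus Lemma~\ref{le:loop} applies with $\varepsilon=(1-q_k)^2t_k^2/8$. For this choice $WD/\varepsilon=\Lambda_k$, and \eqref{eq:budget} gives
\[
t_k^2-t_{k+1}^2\ge\frac{\varepsilon^2}{D^2}\Bigl(\frac m2-6\Lambda_k^2\log_2(1+8\Lambda_k)\Bigr)\ge\frac{m\varepsilon^2}{4D^2}=\frac{m(1-q_k)^4t_k^4}{256D^2}.
\]
Dividing by $t_k^2t_{k+1}^2\le t_k^4$, we obtain \eqref{eq:rate}.

In particular $t_{k+1}<t_k$, so by induction \eqref{eq:rate} holds for all $k$. Since $t_k\le D$, the minimum in \eqref{eq:rate} is at least $1/D^2$, and hence $t_k\to0$. Inequality \eqref{eq:complete} is part of Lemma~\ref{le:newton}.

It remains to prove \eqref{eq:interior}, for which we use the interior gap bound of Gu\'elat and Marcotte \cite{GMa} in the form \eqref{eq:gap}. If $x_*\in\ri C$, then $C-x_*\subset V$. We may assume that $t_{k+1}>q_kt_k$. Then
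\[
\beta(t_{k+1}-q_kt_k)\le\beta\|Q(y_k-x_{k+1})\|\le g(y_k,x_{k+1})\le\theta_k\|s_k\|^2\le4\theta_kt_k^2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:one}}\label{sec:proof2}

With short inner loops, the distance to $x_*$ need not decrease. We therefore construct, at each scale, a small perturbation of the squared distance that decreases at every CondG step. After a translation, we assume in this section that $x_*=0$, so that $\Phi\subset V$.

We begin with the properties of $\varphi$. The limit in (a) is a version of the classical fact that a continuous function agrees with its concave envelope at extreme points; see \cite{Phelps}.

\begin{proposition}\label{pr:phi}
The following statements hold:
\begin{itemize}
\item[a)] $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing, $\varphi(t)\ge t$, and $\varphi(t)\to0$ as $t\downarrow0$;
\item[b)] if $C$ is a polytope or $x_*\in\ri C$, then $\varphi(t)\le Lt$ for some constant $L$;
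\item[c)] if $C$ is a Euclidean ball or the spectrahedron, then $\varphi(t)=O(\sqrt t)$ as $t\downarrow0$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Only the limit needs proof. The set $G:=\conv\{(u,d(u)):u\in C\}$ is compact. A convex combination of points of $C$ that equals $0$ can give positive weight only to points of the face $\Phi$. So $(0,s)\in G$ implies $s=0$. Hence, for $a>0$, the point $(0,a)$ lies outside the closed convex set $G-(\{0\}\times[0,\infty))$. Strict separation gives $(w,c)\in\R^n\times\R$ with
\[
\ip wu+c\,d(u)<ca,\qquad u\in C.
\]
Taking $u=0$ shows that $c>0$. Thus $(a,-w/c)$ is admissible in \eqref{eq:phi}, and $\limsup_{t\downarrow0}\varphi(t)\le a$.

(b) If $x_*\in\ri C$, then $d=0$ on $C$. If $C$ is a polytope, there is $\ell$ such that $\ip\ell\cdot$ vanishes on $\Phi$ and is positive on $C\setminus\Phi$. After scaling $\ell$, we have $d(u)\le\ip\ell u$ at every vertex, and hence on $C$, because $d$ is convex. So $\varphi(t)\le(1+\|\ell\|)t$.

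(c) By (b), we may assume that $x_*\notin\ri C$. We use the original coordinates. It suffices to find $w$ with $d(u)^2\le\ip w{u-x_*}$ on $C$. Indeed, then $d(u)\le a+\ip w{u-x_*}/(4a)$ for every $a>0$, and we can take $a=\sqrt t$.

For a ball with center $c$, the vector $w=2(c-x_*)$ works. For the spectrahedron, $\Phi$ consists of the feasible matrices whose range lies in that of $X_*$. Write $X\in C$ in blocks $X_{ij}$ according to the range and the kernel of $X_*$. Put $\tau:=\tr X_{22}=\ip{\Pi}{X-X_*}$, where $\Pi$ is the projector onto the kernel. Positive semidefiniteness gives $\|X_{12}\|^2\le\tau(1-\tau)$ and $\|X_{22}\|\le\tau$ in the Frobenius norm. Comparing $X$ with $\operatorname{diag}(X_{11},0)+\tau X_*\in\Phi$, we get $d(X)^2\le\tau^2+2\tau(1-\tau)+\tau^2=2\tau$.
\end{proof}

Fix a scale $t\in(0,D]$, and choose an admissible pair $(a,\ell)$ in \eqref{eq:phi} with $a+t\|\ell\|\le\varphi(t)$. Put
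\[
W:=2^{-16}\,\frac\beta D\,\frac{t^2}{\varphi(t)},\qquad A:=\frac{9DW}\beta.
\]
Since $\beta\le D$ and $\varphi(t)\ge t$, these numbers satisfy
\begin{equation}\label{eq:consts}
9W\le A\le t/1000,\qquad9A\varphi(t)\le t^2/512.
\end{equation}
Define
\[
\psi(z):=\max\bigl\{\|Q^\perp z\|^2,\ \|z\|^2-A^2\bigr\}=\|z\|^2-\min\{\|Qz\|^2,A^2\},\qquad\Psi(z):=\psi(z)-9A\ip\ell z.
\]
By \eqref{eq:consts},
\begin{equation}\label{eq:close}
\bigl|\Psi(z)-\|z\|^2\bigr|\le A^2+27A\varphi(t)\le t^2/100\qquad\text{if }\|z\|\le3t.
\end{equation}

\begin{lemma}\label{le:lyap}
Let $\|y\|\le W$, and let $z\in C$ satisfy $t/4\le\|z\|\le2t$. If $z^+$ results from a CondG step at $z$ with target $y$, then
\[
\Psi(z^+)\le\Psi(z)-2^{-13}\,t^4/D^2.
\]
If $x_*\in\ri C$, then also $\|z^+\|^2\le\|z\|^2-\beta^2t^2/(128D^2)$.
\end{lemma}
\begin{proof}
We use the notation of Lemma~\ref{le:step}. Since $W\le t/8$, inequality \eqref{eq:gap} gives
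\begin{equation}\label{eq:gap2}
g\ge\beta\|Q(y-z)\|+t^2/32.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\psi(z^+)-\psi(z)\le\alpha\bigl(9A\,d(u)-t^2/128\bigr).
\end{equation}

\emph{Case 1: $\|\Delta\|\ge2A$.} Lemma~\ref{le:step}(b) applies, and $A^2\le\|\Delta\|^2/4\le\alpha g/4$. Therefore
\[
\psi(z^+)\le\|z^+\|^2\le\|z\|^2-\alpha g/2\le\psi(z)+A^2-\alpha g/2\le\psi(z)-\alpha g/4,
\]
and \eqref{eq:claim} follows from \eqref{eq:gap2}.

\emph{Case 2: $\|Qz^+\|\ge A$.} Here $\psi(z^+)-\psi(z)\le\|z^+\|^2-\|z\|^2$. If $\|\Delta\|<4W$, then
\[
\|Q(y-z)\|\ge A-5W\ge4DW/\beta,
\]
so $g\ge4WD$ by \eqref{eq:gap2}. Thus Lemma~\ref{le:step}(b) applies whatever the size of $\Delta$. It gives $\psi(z^+)-\psi(z)\le-\alpha g/2$, which implies \eqref{eq:claim}.

\emph{Case 3: $\|\Delta\|<2A$ and $\|Qz^+\|<A$.} Now $\|Qz\|<3A$, and
\begin{equation}\label{eq:case3}
\psi(z^+)-\psi(z)\le\|Q^\perp z^+\|^2-\|Q^\perp z\|^2=2\alpha\ip{Q^\perp z}{Q^\perp u}-2\alpha\|Q^\perp z\|^2+\|Q^\perp\Delta\|^2.
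\end{equation}
Let $u'$ be the point of $\Phi$ nearest to $u$. Since $u$ is an output of the LO oracle and $Q^\perp u'=0$, we have
\[
0\le\ip{y-z}{u-u'}=\ip{y-Qz}{u-u'}-\ip{Q^\perp z}{Q^\perp u}.
\]
Hence $2\ip{Q^\perp z}{Q^\perp u}\le2(W+3A)d(u)\le7A\,d(u)$. Moreover, $\|Q^\perp z\|^2\ge t^2/16-9A^2$. Since $\|Q^\perp u\|\le d(u)$, we also have
\[
\|Q^\perp\Delta\|^2\le2A\|Q^\perp\Delta\|\le2A\alpha\,(d(u)+2t).
\]
So the right-hand side of \eqref{eq:case3} is at most $\alpha\bigl(9A\,d(u)+4At+18A^2-t^2/8\bigr)$. By \eqref{eq:consts}, this proves \eqref{eq:claim}.

The choice of $(a,\ell)$ gives
\[
-\ip\ell\Delta=\alpha\bigl(\ip\ell z-\ip\ell u\bigr)\le\alpha\bigl(2t\|\ell\|+a-d(u)\bigr)\le\alpha\bigl(2\varphi(t)-d(u)\bigr).
\]
We multiply this by $9A$ and add it to \eqref{eq:claim}. The terms in $d(u)$ cancel, and \eqref{eq:consts} yields
\[
\Psi(z^+)-\Psi(z)\le\alpha\bigl(18A\varphi(t)-t^2/128\bigr)\le-\alpha t^2/256.
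\]
By Lemma~\ref{le:step}(a) and \eqref{eq:gap2}, $\alpha\ge t^2/(32D^2)$. This proves the first assertion.

If $x_*\in\ri C$, then $Qz=z$, and \eqref{eq:gap2} gives $g\ge\beta t/8\ge4WD$. The second assertion then follows from Lemma~\ref{le:step}, because $\alpha g\ge(\beta t/8)^2/D^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:one}]
Fix $k$ with $t:=t_k<\sigma_0/2$, and use the construction above at this scale. We show that there is $k'>k$ with
\begin{equation}\label{eq:phase}
k'-k\le2^{14}D^2/t^2,\qquad t_{k'}\le t/2,\qquad t_i\le2t\quad(k\le i<k').
\end{equation}
If $t_i\le2t$, then Lemma~\ref{le:newton}, condition \eqref{eq:small} and Proposition~\ref{pr:phi}(a) show that iteration $i$ performs at least one step and that
\[
\|y_i\|\le2^{-18}\,\frac\beta D\,\frac{t_i^2}{\varphi(t_i)}\le2^{-18}\,\frac\beta D\,\frac{4t^2}{\varphi(2t)}\le W.
\]

Each inner loop starts where the previous one ends. We can therefore list the points generated from $x_k$ onwards as $w_0=x_k,w_1,w_2,\ldots$, each obtained from its predecessor by one step. Suppose that $w_0,\ldots,w_j$ all have norms in $[t/4,2t]$. The steps taken at these points belong to iterations that start at one of them, so Lemma~\ref{le:lyap} applies to each of these steps. A step does not increase the distance to its target, so $\|w_{j+1}\|\le\|w_j\|+2W\le3t$. By \eqref{eq:close},
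\[
\|w_{j+1}\|^2\le\Psi(w_{j+1})+\frac{t^2}{100}\le\frac{102}{100}\,t^2-(j+1)\,2^{-13}\frac{t^4}{D^2}.
\]
Thus $\|w_{j+1}\|\le2t$ and $j+1\le2^{14}D^2/t^2$.

By induction, there is a first index $N\le2^{14}D^2/t^2$ with $\|w_N\|<t/4$, and all earlier points have norm at most $2t$. Let $k'-1$ be the iteration that produces $w_N$. Then $k'-k\le N$. The remaining steps of that iteration do not increase the distance to $y_{k'-1}$, so $t_{k'}\le\|w_N\|+2W\le t/2$. This proves \eqref{eq:phase}.

Applying \eqref{eq:phase} repeatedly, we obtain indices $0=k_0<k_1<\cdots$ with $t_{k_{i+1}}\le t_{k_i}/2$. For $k_i\le k<k_{i+1}$, we have $t_k\le2t_{k_i}\le2^{1-i}t_0$ and
\[
k+1\le2^{14}D^2\sum_{j=0}^i\frac1{t_{k_j}^2}\le\frac43\cdot\frac{2^{14}D^2}{t_{k_i}^2}\le\frac{2^{18}D^2}{3\,t_k^2}.
\]
These inequalities give \eqref{eq:rate2}. If $x_*\in\ri C$, the second assertion of Lemma~\ref{le:lyap} gives $N\le128D^2/\beta^2$. Then $k<128(i+1)D^2/\beta^2$, and the linear estimate follows from $t_k\le2^{1-i}t_0$.
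\end{proof}

\section{Sharpness of the results}\label{sec:ex}

In all the examples, $F(x)=x$ on the whole space, $x_*=0$ and $M_k=P_k=I$, and the LO oracle returns extreme points. We take
\[
f(t)=t^2/2-t,\qquad\omega_1=1,\qquad\omega_2=0,\qquad0<\vartheta\le1/2,\qquad\lambda=1/4,
\]
and any $\theta_k\le1/16$. Then $y_k=r_k$, and \eqref{eq:M}--\eqref{eq:r} allow every $y_k$ with $\eta_k:=\|y_k\|/t_k\le\vartheta$. Moreover,
\begin{equation}\label{eq:qex}
\delta_k=\eta_k,\qquad\eta_k\le q_k\le\eta_k+\frac{3t_k}{4(1-t_k)}.
\end{equation}

\subsection{The cost of the accuracy test and the rate}\label{sub:zigzag}

This example is an instance of the zigzag phenomenon of Canon and Cullum \cite{CC}. Let $C=\conv\{(\pm1,0),(0,1)\}$ and $y_k=0$. Consider $z=(a,b)$ with $b>0$ and $|a|=\|z\|^2\le1/5$. The oracle returns $u=(-\operatorname{sign}a,0)$, with $g=2\|z\|^2$ and $\|u-z\|^2=1+3\|z\|^2$. So $\alpha<1$ and $z^+$ is orthogonal to $u-z^+$. Hence $z^+$ has the same form as $z$, and a short computation gives
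\[
\frac1{\|z^+\|^2}=\frac1{\|z\|^2}+\frac4{1-\|z\|^2}\le\frac1{\|z\|^2}+5.
\]
Start the method at such a point. The test in P2 requires $\|z\|^{-2}\ge32/t_k^2$, so a complete iteration takes at least $6/t_k^2$ steps. With a constant cap $m$, we have $t_k^{-2}\le t_0^{-2}+5mk$. Thus the orders in \eqref{eq:rate} and \eqref{eq:rate2} are attained.

\subsection{The error threshold}

\begin{proposition}\label{pr:fail}
Let $m\ge1$, and let $\eta:(0,\infty)\to(0,\vartheta]$ be nondecreasing. Let $\chi:[0,1]\to[0,\infty)$ be continuous and concave, with $\chi(0)=0$, and put
\[
C=\{(v,b)\in\R^m\times[0,1]:\|v\|_1\le\chi(b)\}.
\]
Suppose that $\tau\in(0,1]$ satisfies $\eta(\tau)\chi'_-(\tau)>2\sqrt m$, where $\chi'_-$ is the left derivative. Then, for any caps $m_k\le m$, there is a run from $x_0=(0,\tau)$ with $\eta_k=\eta(t_k)$ and $t_k\ge\tau$ for all $k$.
\end{proposition}
\begin{proof}
We show that the last coordinate never falls below $\tau$. Given $x_k=(v,b)$ with $b\ge\tau$, choose $y_k=(w,0)$ such that $|w_i|=\eta(t_k)t_k/\sqrt m$ and $w_iv_i\le0$ for every $i$.

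Consider an inner point $z_j=(v^j,b_j)$ with $j<m$. An extreme point of $C$ has at most one nonzero entry among its first $m$ coordinates. So there is $i\le m$ at which $u_0,\ldots,u_{j-1}$ all vanish, and then $v^j_i$ is a nonnegative multiple of $v_i$. Consequently,
\[
\mu:=\|w-v^j\|_\infty\ge\eta(\tau)t_k/\sqrt m,\qquad b_j\le\|z_j-y_k\|\le\|x_k-y_k\|\le2t_k.
\]
The last coordinate of $u_j$ maximizes the concave function $b'\mapsto\mu\chi(b')-b_jb'$ on $[0,1]$. This function has a positive left derivative at $\tau$, so its maximizers are at least $\tau$. Hence $b_j\ge\tau$ implies $b_{j+1}\ge\tau$.
\end{proof}

In each of the following cases, convergence fails from starting points arbitrarily close to $x_*$.
\begin{itemize}
\item[i)] Take $\eta\equiv\vartheta$ and $\chi(b)=3\sqrt m\,b/\vartheta$, so that $C$ is a polytope. Since $\vartheta>0$ can be arbitrarily small, the theorem of \cite{GO} fails for every fixed cap, and $\delta_*$ in Corollary~\ref{co:poly} must depend on $C$.

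\item[ii)] Take any $\eta$ with $\limsup_{t\downarrow0}\eta(t)/t=\infty$. Choose $\tau_i\downarrow0$ with $\tau_i/\eta(\tau_i)\le2^{-i}$, and let
\[
\chi(b)=3\sqrt m\sum_{i\ge1}\frac{\min\{b,\tau_i\}}{\eta(\tau_i)}.
\]
Proposition~\ref{pr:fail} applies at every $\tau_i$. Together with Corollary~\ref{co:holder}(b), this shows that $\delta_k=O(t_k)$ is exactly the order of error for which bounded caps work on every compact convex set.

\item[iii)] For $0<p<1$, take $\chi(b)=b^{1-p}$ and $\eta(t)=\min\{\vartheta,3\sqrt m\,t^p/(1-p)\}$. For $u=(v,b)\in C$ and $t\le1$, we have $d(u)\le b^{1-p}+b\le t^{1-p}+(t^{-p}+1)b$. Hence $\varphi(t)\le4t^{1-p}$, and \eqref{eq:qex} gives
\[
q_k\varphi(t_k)\le\frac{16\sqrt m}{1-p}\,t_k\qquad\text{whenever }t_k<\min\{\sigma,1/4\}.
\]
On these sets, therefore, only the constant in \eqref{eq:small} can be improved.
\end{itemize}

\subsection{The number of inner steps}

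The last example shows that Theorem~\ref{th:main} becomes false if $\mathcal M(\Lambda)$ is multiplied by a sufficiently small absolute constant, and that this happens for arbitrarily large $\Lambda$. In particular, the logarithm is necessary for the monotone decrease of the errors.

\begin{proposition}\label{pr:log}
Let $L\ge1$ be an integer, $S=2\cdot3^L$ and $1\le m\le\frac49(L+1)S^2$. For every sufficiently small $t>0$, there are a polytope $C$, a point $x_0\in C$ with $t_0=t$, and an admissible $y_0$ with the following properties: $8S\le\Lambda_0\le16S$, iteration $0$ with cap $m$ is truncated, and $t_1>t_0$.
\end{proposition}
\begin{proof}
For $0\le l\le L$, divide $[0,1)$ into $9^l$ equal intervals, said to be of level $l$. Let $\mathcal H$ be the Euclidean space of functions that are constant on the intervals of level $L$, with the $L^2$ inner product. In $\mathcal H\oplus\R^m$, consider the following unit vectors $a$ and numbers $b(a)$:
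\begin{itemize}
\item $a=3^l\mathbf 1_I$ and $b(a)=(l+1)S3^{-l}$, for each interval $I$ of level $l\le L$;
\item the coordinate vectors $a$ of $\R^m$, with $b(a)=3/2$.
\end{itemize}
Put $w=S\mathbf 1_{[0,1)}$. In $(\mathcal H\oplus\R^m)\times\R$, define
\[
x_0=(0,t),\qquad y_0=(t^2w,0),\qquad u_a=\bigl(a,\ t\,[1-b(a)+\ip wa]\bigr),
\]
and let $C$ be the convex hull of $0$, $x_0$ and the points $u_a$. The vectors $a$ have nonnegative inner products, so $1\le D\le\sqrt2+o(1)$ as $t\downarrow0$. Since $\eta_0=St$, inequality \eqref{eq:qex} gives $8S\le\Lambda_0\le16S$ for small $t$.

Below, implied constants depend only on $L$. We show by induction that each $z_j$ with $j<m$ has the form
\[
z=\bigl(t^2X+O(t^4),\ t+O(t^3)\bigr),
\]
where $X$ is of one of two types:
\begin{itemize}
\item[(1)] $X=lw+S\mathbf 1_U$, where $0\le l\le L$ and $U\ne[0,1)$ is a union of intervals of level $l$;
\item[(2)] $X$ is $(L+1)w$ plus $3/2$ times a sum of at most $j$ distinct coordinate vectors of $\R^m$.
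\end{itemize}
This holds for $z_0$, with $l=0$ and $U=\emptyset$. At any point of this form,
\[
\ip{y_0-z}{u_a-z}=t^2G(a)+O(t^4),\qquad G(a):=b(a)-\ip Xa.
\]
The corresponding values at $0$ and at $x_0$ are $t^2+O(t^4)$ and $O(t^4)$.

For type (1), we have $G(a)=S3^{-l}\ge2$ at the intervals of level $l$ outside $U$. At the other intervals of level at most $l$, we have $G(a)\le0$. At level $l+i$ with $i\ge1$, we have $G(a)\le(i+1)S3^{-l-i}\le\frac23S3^{-l}$. At the coordinate vectors, $G(a)=3/2$. So, for small $t$, the oracle selects an interval $I$ of level $l$ outside $U$. For type (2), we have $G(a)=3/2$ at the unused coordinate vectors and $G(a)\le0$ elsewhere, so the oracle selects an unused coordinate vector.

In both cases the gap exceeds $t^2$, and the test in P2 fails. Since $\|u_a-z\|^2=1+O(t^2)$, the stepsize is $\alpha=t^2G(a)+O(t^4)$. The new point has the stated form, with $X+G(a)a$ in place of $X$. For type (1), this adds $I$ to $U$. When $U$ fills $[0,1)$, we pass to the next level, or to type (2) if $l=L$. This completes the induction.

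Since $\alpha<1$, we have $E=\|\Delta\|^2$ in Lemma~\ref{le:step}, and \eqref{eq:id} gives
\[
\|z^+\|^2-\|z\|^2=t^4\bigl(2G(a)\ip wa-G(a)^2\bigr)+O(t^6).
\]
The coefficient of $t^4$ equals $S^29^{-l}>0$ for a step of level $l$, so each full level contributes $S^2$. It equals $-9/4$ for a step of type (2). Such steps occur only after all $L+1$ levels are finished, and there are at most $m-1$ of them. Because $\frac94(m-1)<(L+1)S^2$, the sum of the coefficients is positive. Hence $t_1>t_0$ for small $t$.
\end{proof}

\section*{Final remarks}

The local convergence of the INL-CondG method does not depend on passing the inner accuracy test. On the ball of \cite{GO}, it is enough to perform $\mathcal M(\Lambda_k)$ inner steps, and this order is optimal for the monotone decrease of the errors. Close to the solution, one step is enough on every compact convex set when the Newton-like points have quadratic errors. The price of a bounded cap is a rate that may be sublinear at boundary solutions. We have not tried to optimize the numerical constants, and we do not claim that the dependence of \eqref{eq:budget} on $1-q_k$ is sharp.

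The counterexamples use residuals that change from one iteration to the next. They leave open whether the modified Newton method, with $M_k=F'(x_0)$ and $r_k=0$, converges locally with one inner step on every compact convex set.

\end{document}
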